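\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\W}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\e}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title[A statistical--computational gap for short-memory time series]{A statistical--computational gap in distribution estimation and change-point estimation for short-memory time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generative adversarial networks (GANs) for time series are trained on short windows and then used to simulate long paths. We study the accuracy of such simulation, in Ornstein's $\bar d$ distance, under geometric moment contraction. Although the series forgets its past exponentially fast, its $l$-tuple distribution determines its law only up to $l^{-1+o(1)}$. Under hardness assumptions for noisy parities, the optimal rate of polynomial-time estimation from $n$ observations is $(\log n)^{-1+o(1)}$. This is also the size of the smallest change that can always be located in polynomial time. For statistical query algorithms the estimation lower bound is unconditional. In contrast, an exactly optimized GAN attains the rate $\exp(-c\sqrt{\log n})$ in both problems. The lower bounds come from a one-dependent process that contains a hidden clock.
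\end{abstract}
\maketitle

\section{Introduction}

Let $\{X_t\}_{t\in\Z}$ be a stationary time series whose law $P$ satisfies the geometric moment contraction condition of Section \ref{sec:ts}. Lu, Mo, Xiao, Xu and Yao \cite{Lu} proved that a GAN trained on the rolling windows of one path estimates the law $P^l$ of $l$ consecutive observations. They also proposed to locate a change-point by comparing GAN losses across blocks. Their error bound decays like $n^{-c/l}$, so it stops being informative when $l$ reaches the order of $\log n$.

A generator, however, is used to produce paths much longer than its training window, and a change may affect the dynamics without affecting any short window. We therefore ask how well $P$ itself can be estimated, and how small a change in $P$ can be located, by a computationally feasible method.

Since the series forgets its past exponentially fast, one might expect windows of length $O(\log(1/\epsilon))$ to be enough for accuracy $\epsilon$. We show that the required length is $\epsilon^{-1+o(1)}$, however large the fixed contraction rate is. The information in such long windows can be extracted from $\exp(O(\log^2(1/\epsilon)))$ observations. Under parity assumptions, an efficient method needs $\exp(\epsilon^{-1+o(1)})$ observations.

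\subsection{Literature review}

Ornstein and Weiss \cite{OW} showed that finite-valued factors of i.i.d.\ processes can be estimated consistently in the $\bar d$ distance. Csisz\'ar and Talata \cite{CT} obtained rates for finite alphabets when the conditional law of the present depends weakly on the remote \emph{observed} past. Optimal joinings are estimated in \cite{OMN}, and generative models with low-dimensional predictive states are studied in \cite{WS}. Geometric moment contraction \cite{Wu} is a condition on \emph{unobserved} innovations, and this difference is the source of our lower bounds.

The closest earlier results concern hidden Markov models. Noisy parities were embedded in automata and hidden Markov models in \cite{KMRRSS,MR}. Sharan, Kakade, Liang and Valiant \cite{SKLV} showed that, for prediction with $S$ hidden states and Kullback--Leibler error $\epsilon$, windows of length of order $(\log S)/\epsilon$ are necessary and sufficient. They also gave computational lower bounds. Han, Jiang and Wu \cite{HJW} proved logarithmic upper and lower bounds for polynomial-time prediction. In these hard instances the hidden state counts the position inside a long block. Their memory grows with their hardness, so they leave open whether short memory removes the obstruction. Cryptographic obstructions for GANs with independent high-dimensional data appear in \cite{CLLM}. In our problem the dimension is fixed and may equal one.

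\subsection{Our contributions}

We find the sharp exponent, equal to one in each case, for three quantities: the error left undetermined by $l$-tuples (Theorem \ref{thm:window}), the polynomial-time estimation rate (Theorem \ref{thm:est}), and the polynomial-time threshold for locating a change (Theorem \ref{thm:cp}). The polynomial-time lower bounds are conditional on either of two parity assumptions. The window bound and the statistical query bound (Theorem \ref{thm:sq}) are unconditional. To show that the barrier is computational, we also give a much faster rate for an inefficient GAN.

The main new ingredient is a process that measures a delay of $k$ steps although each of its symbols depends on only two consecutive innovations. Any $k$ consecutive symbols are independent and uniform, yet the process loses entropy of order $1/k$ per symbol.

\subsection{Organization of the paper and some notations}

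Section \ref{sec:pre} contains the assumptions and Section \ref{sec:main} the results. Section \ref{sec:ex} describes the example behind the lower bounds. The proofs are in Section \ref{sec:proofs}.

We write $[n]=\{1,\dots,n\}$. The maximum norm on $\mathbb R^p$ and the Hamming weight on $\F_2^N$ are both denoted by $|\cdot|$. Logarithms are natural, $H$ is Shannon entropy and $\TV$ is total variation distance. For laws $\mu,\nu$ on $([0,1]^p)^l$ put
\[
\W(\mu,\nu)=\inf\ \E\,\frac1l\sum_{t=1}^l|X_t-Y_t|,
\]
where the infimum is over couplings. For stationary laws $P,Q$, the sequence $l\,\W(P^l,Q^l)$ is superadditive. Hence
\[
\bar d(P,Q):=\sup_l\W(P^l,Q^l)=\lim_l\W(P^l,Q^l).
\]
This is Ornstein's distance in the form of \cite{GNS}. The constants $c,C>0$ may change from line to line and depend only on parameters that are declared fixed.

\section{Preliminaries}\label{sec:pre}

\subsection{Time Series Assumptions}\label{sec:ts}

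Fix a dimension $p\ge1$ and constants $\beta\ge1$ and $C_1,C_2>0$.

\begin{assumption}\label{ass:gmc}
We have $X_t=G(\dots,\e_{t-1},\e_t)\in[0,1]^p$, where $G$ is measurable and the $\e_t$ are i.i.d.\ random vectors. If $X_m'$ is obtained from $X_m$ by replacing $(\e_t)_{t\le0}$ with an independent copy, then
\[
\E|X_m-X_m'|^\beta\le C_1e^{-C_2m},\qquad m\ge0.
\]
\end{assumption}

Let $\cP$ be the set of laws of such series. Put $\theta_m=(C_1e^{-C_2m})^{1/\beta}$ and $\Theta=\sum_{m\ge1}\theta_m$. By Jensen's inequality,
\begin{equation}\label{eq:mdep}
X_t^{(m)}:=\E[X_t\mid\e_{t-m+1},\dots,\e_t]\quad\text{satisfies}\quad \E|X_t-X_t^{(m)}|\le\theta_m .
\end{equation}

\subsection{GAN for Estimating the Law of a Time Series}

A \emph{generator with receptive field $L$} is a map $g$ from $L$-tuples of bit strings of some fixed length to $[0,1]^p$. Fed with i.i.d.\ uniform strings $Z_t$, it produces the stationary series $g(Z_{t-L+1},\dots,Z_t)$, whose law we call $P_g$. This is the causal convolutional architecture used, for example, in \cite{DS}. Let $\hat\pi^l$ be the empirical law of the rolling windows of length $l$ in $X_1,\dots,X_n$. Given classes $\mathcal G$ of generators and $\mathcal D$ of discriminators, the GAN estimator is
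\begin{equation}\label{eq:gan}
\hat g\in\arg\min_{g\in\mathcal G}\max_{d\in\mathcal D}\big|\E_{\hat\pi^l}[d]-\E_{P_g^l}[d]\big|.
\end{equation}

\subsection{Computational Assumptions}

A procedure is \emph{efficient} if it is computed by randomized Boolean circuits of size $n^{O(1)}$, which read the data to finite precision. An efficient estimator of $P$ outputs a circuit that samples from $\hat P^n$, where $\hat P$ is a stationary law. The estimator is \emph{convolutional} if it outputs a circuit for a generator $g$ and $\hat P=P_g$.

A \emph{noisy parity sample} with secret $s\in\F_2^N$ is a pair $(a,y)$. Here $a\in\F_2^N$ is random, and $y$ is the bit $\langle a,s\rangle$, flipped independently with probability $\eta$. In a \emph{null sample}, $y$ is an independent fair bit. The \emph{advantage} of a circuit is the difference between its acceptance probabilities on independent noisy parity samples with a common uniform secret and on independent null samples.

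\begin{assumption}[Dense parities]\label{ass:dense}
Let $a$ be uniform on $\F_2^N$. There is $\eta\in(0,1/2)$ such that, for every $\gamma<1$, circuits of size $2^{N^\gamma}$ have advantage $o(1)$ as $N\to\infty$.
\end{assumption}

\begin{assumption}[Sparse parities]\label{ass:sparse}
Let $a$ be uniform among the vectors of weight $\kappa$. There are $\eta,\gamma\in(0,1/2)$ and $A\ge3$ such that circuits of size $N^{O(\kappa)}$, given $N^{\gamma\kappa}$ samples, have advantage $o(1)$ as $\kappa\to\infty$ with $\kappa^A\le N\le2\kappa^A$.
\end{assumption}

Assumption \ref{ass:dense} says that the $2^{O(N/\log N)}$ algorithm of \cite{BKW} for learning parity with noise cannot be improved by a power of $N$ in the exponent; compare \cite[Conjecture 1]{HJW}. Assumption \ref{ass:sparse} is a form of the noisy XOR hypothesis \cite{Fe,Al} with growing $\kappa$, and has been studied less. For fixed $\kappa$, the known polynomial-time algorithms need about $N^{\kappa/2}$ samples \cite{RRS}. No result below needs both assumptions.

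\section{Main Results}\label{sec:main}

\subsection{Bounds for distribution estimation}

The first result concerns an ideal method that matches the $l$-tuple distribution exactly.

\begin{theorem}[Window Length]\label{thm:window}
For every $\delta>0$ and all large $l$,
\[
l^{-1-\delta}\le\sup\big\{\bar d(P,Q):P,Q\in\cP,\ P^l=Q^l\big\}\le\frac{2\Theta}{l}.
\]
The lower bound holds with $Q$ an i.i.d.\ law.
\end{theorem}

Our main result says that efficient estimators do essentially no better than those which only learn windows of length about $\log n$. Write $\mathcal R_n(\hat P)=\sup_{P\in\cP}\E\,\bar d(\hat P,P)$.

\begin{theorem}[Statistical--Computational Gap]\label{thm:est}
The following statements hold for all large $n$.

(i) There is an efficient convolutional estimator, with receptive field at most $\log n$, such that
\[
\mathcal R_n(\hat P)\le C\,\frac{(\log\log n)^2}{\log n}.
\]

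(ii) Fix $\delta>0$. Under Assumption \ref{ass:sparse}, every efficient estimator satisfies
\[
\mathcal R_n(\hat P)\ge(\log n)^{-1-\delta}.
\]
Under Assumption \ref{ass:dense}, the same bound holds for every efficient convolutional estimator with receptive field at most $(\log n)^{1+o(1)}$.

(iii) There are a window length $l$ and finite classes $\mathcal G,\mathcal D$, with receptive field at most $C\sqrt{\log n}$, for which the GAN estimator \eqref{eq:gan} satisfies
\[
\mathcal R_n(P_{\hat g})\le Ce^{-c\sqrt{\log n}}.
\]
\end{theorem}

Part (iii) shows that neither a lack of data nor the restriction on the receptive field explains (ii). We do not optimize its constant $c$.

Gradient training of a GAN uses the data through averages of functions of a window. The statistical query model \cite{Ke} is the usual idealization of such access. A query is a function $\phi:([0,1]^p)^l\to[-1,1]$, and a valid answer is any number within a given tolerance of $\E_{P^l}[\phi]$.

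\begin{theorem}[Unconditional Bound]\label{thm:sq}
Fix $A\ge1$ and $\delta>0$. Consider a randomized procedure that makes at most $n^A$ adaptive queries, with window length at most $(\log n)^A$ and tolerance $n^{-A}$, and then outputs an arbitrary stationary law $\hat P$. For all large $n$, there are $P\in\cP$ and a valid answering rule such that $\E\,\bar d(\hat P,P)\ge(\log n)^{-1-\delta}$.
\end{theorem}

\subsection{Change-point estimation for time series}

Suppose that $(X_1,\dots,X_\tau)\sim P^\tau$ and $(X_{\tau+1},\dots,X_n)\sim Q^{n-\tau}$, where $P,Q\in\cP$ are unknown and $n/4\le\tau\le3n/4$. The two parts may be dependent. The size of the change is $\Delta=\bar d(P,Q)>0$.

As in \cite{Lu}, we cut the sample into $b=\lfloor n/K\rfloor$ blocks of length $K$. We take $K=\lfloor\sqrt n\rfloor$ and compute an estimate $\hat Q_j$ from each block $j$. For a metric $\varrho$, set
\begin{equation}\label{eq:cp}
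\hat\tau=K\cdot\#\big\{j\in[b]:\varrho(\hat Q_j,\hat Q_1)<\varrho(\hat Q_j,\hat Q_b)\big\}.
\end{equation}

\begin{theorem}[Change-Point Threshold]\label{thm:cp}
The following statements hold for all large $n$.

(i) An efficient version of \eqref{eq:cp} satisfies $\E|\hat\tau-\tau|/n\le C\log\log n/(\Delta\log n)$.

(ii) Fix $\delta>0$ and let Assumption \ref{ass:dense} or \ref{ass:sparse} hold. For every efficient estimator $\hat\tau$ there is an instance with $\Delta\ge(\log n)^{-1-\delta}$ and $\E|\hat\tau-\tau|/n\ge1/9$.

(iii) With the GAN of Theorem \ref{thm:est}(iii), \eqref{eq:cp} satisfies $\E|\hat\tau-\tau|/n\le Ce^{-c\sqrt{\log n}}/\Delta$.
\end{theorem}

\section{An Example: A Time Series with a Hidden Clock}\label{sec:ex}

The successive differences of an i.i.d.\ uniform sequence in a finite group are again i.i.d.\ uniform, but their sum links two distant terms. A parity can be hidden in this sum, as in Kilian's randomization of branching programs \cite{Ki}. The difficulty is that a short-memory process cannot keep the two endpoints far apart, and short parities would reveal the secret. We overcome this with a clock that makes every short parity exactly invisible.

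\subsection{A one-dependent process}

Let $k\ge4$ and $N$ be powers of two, $s\in\F_2^N$ and $\rho\in(0,1]$. For $x\in\Z_{k^3}$ put $\chi(x)=\exp(2\pi\mathrm ix/k^3)$. The Fej\'er law on $\Z_{k^3}$ is given by $\PP(\omega=x)=k^{-4}|\sum_{r=0}^{k-1}\chi(rx)|^2$. Expanding the square gives
\begin{equation}\label{eq:fejer}
\E\chi(m\omega)=\lambda(m):=\big(1-\operatorname{dist}(m,k^3\Z)/k\big)_+,\qquad m\in\Z.
\end{equation}

Let $\zeta_t$, $t\in\Z$, be i.i.d., each consisting of the following independent variables: uniform variables $M_t\in[k]$, $I_t\in[N]$, $J_t\in\{0,1\}$ and $U_t,V_t\in\Z_{k^3}$; a Fej\'er variable $\omega_t$; and a uniform real number used to toss a sign $B_t\in\{\pm1\}$. Call $t$ a \emph{marker} if $M_t=1$. If $t$ is not a marker, set
\begin{equation}\label{eq:step}
D_t=U_t-U_{t-1}-V_{t-1}-\tfrac{k^3}2J_ts_{I_t},\qquad F_t=V_t-V_{t-1},
\end{equation}
and toss $B_t$ fairly. If $t$ is a marker, set
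\begin{equation}\label{eq:marker}
D_t=U_t,\qquad F_t=V_{t-1}+\omega_t,
\end{equation}
and toss $B_t$ with mean $\rho\operatorname{Re}\chi(U_{t-1}-2kV_{t-1})$. The observed symbol is
\[
Y_t=(M_t,I_t,J_t,D_t,F_t,B_t)=:\Phi_s(\zeta_{t-1},\zeta_t).
\]
Its alphabet has $4k^7N$ elements.

Consider the window $Y_1,\dots,Y_l$. If $u<t$ are consecutive markers in $[l]$, call $\{u+1,\dots,t-1\}$ the \emph{segment} of $t$. Put $j_t=t-u-1$ and
\[
a_t=\sum_{i=1}^{j_t}J_{u+i}\,\mathbf e_{I_{u+i}}\in\F_2^N,\qquad R_t=D_u+\sum_{i=1}^{j_t}(D_{u+i}-iF_{u+i}),
\]
\[
b_t=\lambda(j_t-2k)\operatorname{Re}\chi\big(R_t+(j_t-2k)F_t\big),
\]
where the $\mathbf e_i$ are the unit vectors. Call such a $t$ \emph{active} if $\lambda(j_t-2k)>0$. This requires $k<j_t<3k$ or $j_t>k^3$. For every $t\in[l]$ that has no segment, put $b_t=0$ and $a_t=0$.

\begin{lemma}[Hidden Clock]\label{lem:clock}
The vectors $(M_t,I_t,J_t,D_t,F_t)$, $t\in[l]$, are i.i.d.\ uniform. Given all of them, the signs $B_t$, $t\in[l]$, are independent with means $\rho\,b_t(-1)^{\langle a_t,s\rangle}$.
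\end{lemma}

\begin{remark}
The process $Y$ is a hidden Markov model with hidden state $(U_t,V_t,Y_t)$. The number of states is polynomial in $k$ and $N$, and the chain is exactly stationary after two steps from any initial state.
\end{remark}

\subsection{Spreading the symbols over time}

Placing this large alphabet in $[0,1]$ would shrink distances by a power of $k$ and spoil the exponent. We therefore spread each symbol over $w$ time points, where $w$ is a large constant. To do so with short memory we use local maxima of random labels, a device familiar from distributed computing \cite{Lb}.

Let $q$ be the least power of two with $q^w\ge4k^7N$. Append fair bits, included in $\zeta_t$, to $Y_t$, so that $\Phi_s$ takes values in $[q]^w$. Let $\ell_t$ be i.i.d.\ uniform labels in $[q]$, independent of the $\zeta_t$. Say that $t$ \emph{outranks} $u$ if $\ell_t>\ell_u$, or if $\ell_t=\ell_u$ and $t<u$. Call $t$ a \emph{peak} if it outranks every $u$ with $0<|u-t|\le w$.

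A peak $t$, with preceding peak $t^-$, writes the word $\Phi_s(\zeta_{t^-},\zeta_t)$ into its \emph{slot} $\{t+w+1,\dots,t+2w\}$. Peaks are more than $w$ apart, so the slots are disjoint. Every other position receives an independent uniform letter. If $x_t\in[q]$ is the letter at time $t$, put
\[
X_t=\big(\alpha q^{-2}(q(\ell_t-1)+x_t),\,0,\dots,0\big)\in[0,1]^p,
\]
where $\alpha$ is a small dyadic constant. Let $\cX$ be the set of the $q^2$ possible values. Let $P_s$ be the law of this series and $P_*$ the i.i.d.\ uniform law on $\cX$.

\begin{proposition}\label{prop:hard}
Fix $\delta\in(0,1)$, $A\ge1$ and $\rho\in(0,1]$. There are constants $w,\alpha,c_0>0$ such that the following hold for all large $k$, all $N\le k^A$ and all $s$.

(a) $P_s,P_*\in\cP$. Moreover $|\cX|\le k$, and distinct points of $\cX$ are at least $k^{-\delta}$ apart.

(b) $P_s^k=P_*^k$.

(c) $H(P_s^l)/l\le\log|\cX|-c_0/k$ for all $l\ge k/c_0$.

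(d) $\bar d(P_s,P_*)\ge k^{-1-2\delta}$.
\end{proposition}

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Auxiliary lemmas}

\subsubsection{Properties of the example}

\begin{proof}[Proof of Lemma \ref{lem:clock}]
Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. We first show by induction that, given $\mathcal F_t$, the variable $V_t$ is uniform, and that $(U_t,V_t)$ is uniform if $[t]$ contains no marker. This is clear for $t=0$. If $t$ is a marker, then $V_t$ does not enter $Y_1,\dots,Y_t$. If $t$ is not a marker, the fresh pair $(U_t,V_t)$ makes $(D_t,F_t)$ uniform and independent of $(M_t,I_t,J_t)$ and of all earlier variables. Observing $Y_t$ then leaves the conditional law of $(U_{t-1},V_{t-1})$ unchanged. By \eqref{eq:step}, $(U_t,V_t)$ is the image of this pair under a bijection determined by $Y_t$, and $V_t=V_{t-1}+F_t$. This completes the induction.

Now let $t$ be a marker. Then $D_t$ is fresh. Since $V_{t-1}$ is uniform given $\mathcal F_{t-1}$, the variable $F_t$ in \eqref{eq:marker} is uniform and independent of $(\mathcal F_{t-1},\omega_t)$. Hence, at every time, the first five coordinates of $Y_t$ are uniform given $\mathcal F_{t-1}$.

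It remains to compute the mean of $B_t$ at a marker, given $\mathcal F_{t-1}$ and these five coordinates. At the first marker, $U_{t-1}$ is conditionally uniform and independent of $V_{t-1}$, so the mean is zero. Otherwise let $u$ be the preceding marker. For $1\le i\le j_t$, \eqref{eq:step} gives
\[
U_{u+i}-iV_{u+i}=U_{u+i-1}-(i-1)V_{u+i-1}+D_{u+i}-iF_{u+i}+\tfrac{k^3}2J_{u+i}s_{I_{u+i}}.
\]
Summing over $i$, and using $U_u=D_u$ and $V_{t-1}=F_t-\omega_t$, we get
\[
U_{t-1}-2kV_{t-1}=R_t+\tfrac{k^3}2\langle a_t,s\rangle+(j_t-2k)(F_t-\omega_t).
\]
Apply $\chi$ and average over $\omega_t$ by \eqref{eq:fejer}. The conditional mean is $\rho b_t(-1)^{\langle a_t,s\rangle}$. By the chain rule, the density of $(Y_1,\dots,Y_l)$ with respect to the uniform law is
\begin{equation}\label{eq:density}
f_s=\prod_{t\text{ active}}\big(1+\rho B_tb_t(-1)^{\langle a_t,s\rangle}\big).
\end{equation}
Since $a_t$ and $b_t$ do not involve the signs, the lemma follows.
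\end{proof}

We use the following consequence of Fano's inequality several times. Suppose that $|\cX|\le k$, and that $X\sim\mu$ and $X'\sim\nu$ take values in $\cX^l$ and differ in an expected fraction at most $u=2k^{-1-\delta}$ of the coordinates. Then $H(X)-H(X')\le\sum_tH(X_t\mid X_t')$, and symmetrically. With $h$ the binary entropy function, concavity gives
\begin{equation}\label{eq:fano}
|H(\mu)-H(\nu)|/l\le h(u)+u\log k=o(1/k).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
(a) Take an integer $w>4(7+A)/\delta$. Then $q\to\infty$, and $q^2\le k^{\delta/2}$ for large $k$. This gives the claims about $\cX$ for any constant $\alpha$.

Suppose that $[-rw,rw]$ contains no peak. Put $t_0=0$ and let $t_{i+1}$ be the top-ranked position within distance $w$ of $t_i$. For $i<r$ the position $t_i$ is not a peak, so $t_{i+1}$ outranks it. Thus $t_1,\dots,t_r$ are distinct and have nondecreasing labels. A union bound over the possible paths bounds the probability of this event by
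\[
(2w)^r\binom{q+r-1}{r}q^{-r}\le\prod_{i=1}^r2w\Big(\frac1i+\frac1q\Big).
\]
A factor is at most $e^{-2wC_2}$ as soon as $i,q\ge4we^{2wC_2}$. Hence an interval of $m$ points contains no peak with probability at most $Ce^{-C_2m}$, where $C$ depends only on $w$ and $C_2$.

Let $\e_t$ consist of $\ell_t$, $\zeta_t$ and the spare uniform letter at $t$. Then $X_t$ is a fixed function of $(\dots,\e_{t-1},\e_t)$. The labels $\ell_1,\dots,\ell_m$ determine the peaks in $[w+1,m-w]$. Suppose that $[w+1,m-2w-1]$ contains a peak. A peak $t$ whose slot contains $m$ lies in $[m-2w,m-w-1]$, so $t^-\ge w+1$. Therefore $X_m=X_m'$ on this event. It follows that $\E|X_m-X_m'|^\beta\le C\alpha^\beta e^{-C_2m}$ for all $m\ge0$. For small $\alpha$ we obtain $P_s\in\cP$, and also $P_*\in\cP$.

(b) Given the labels, the words written at consecutive peaks form a copy of $Y$. At most $l$ slots meet $[l]$. So $P_s^l$ is the image of the law of $(Y_1,\dots,Y_l)$ under the following random map $\Gamma_l$: draw the labels on $[-3w,l]$, write $Y_1,Y_2,\dots$ into the successive slots that meet $[l]$, and fill the other positions uniformly. The map $\Gamma_l$ does not depend on $s$, is efficiently computable, and sends the uniform law to $P_*^l$. A window of length $k$ has no active time, so (b) follows from \eqref{eq:density}.

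(c) If $3k/2\le j\le5k/2$, then $\lambda(j-2k)\ge1/2$ and $(1-1/k)^j\ge1/32$. Given the markers, the argument of $\chi$ in $b_t$ is uniform because it contains $D_u$. Therefore, for $t>3k$,
\[
\E b_t^2\ge\sum_{j=3k/2}^{5k/2}\frac1{k^2}\Big(1-\frac1k\Big)^j\cdot\frac14\cdot\frac12\ge\frac1{256k}.
\]
A sign with mean $x$ has entropy at most $\log2-x^2/2$. By Lemma \ref{lem:clock}, for every $v\ge0$,
\[
H(Y_1,\dots,Y_v)\le vw\log q-\frac{\rho^2(v-3k)}{512k}.
\]
Now let $v$ be the number of peaks in $[w+1,l-2w]$. These peaks are determined by $\ell_1,\dots,\ell_l$, and their slots lie in $[l]$. Condition on these labels and bound the entropy of each remaining letter by $\log q$. This yields
\[
H(P_s^l)\le l\log q^2-\frac{\rho^2(\E v-3k)}{512k}.
\]
A position is a peak if its label is in the upper half of $[q]$ and the $2w$ neighbouring labels are in the lower half. So $\E v\ge2^{-2w-1}(l-3w)$. For $l\ge2^{2w+5}k$ this gives $\E v-3k\ge2^{-2w-3}l$. We may take $c_0=\rho^22^{-2w-12}$.

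(d) Otherwise, by the separation in (a), $P_s^l$ and $P_*^l$ could be coupled for every $l$ so as to differ in an expected fraction at most $k^{-1-\delta}$ of the coordinates. By \eqref{eq:fano}, this contradicts (c).
\end{proof}

\subsubsection{Pseudorandomness of the example}

\begin{lemma}\label{lem:pseudo}
Fix $\delta\in(0,1)$ and let Assumption \ref{ass:dense} or \ref{ass:sparse} hold. One can choose constants $\rho,A$, and powers of two $k,N$ with $\log n\le k\le(\log n)^{1+\delta}$ and $N\le k^A$, with the following property. For uniform $s$, circuits of size $\mathsf S$ distinguish $P_s^n$ from $P_*^n$ with advantage $o(1)$. Here $\mathsf S=\exp((\log n)^{1+o(1)})$ under Assumption \ref{ass:dense}, and $\mathsf S=k^{O(k)}$ under Assumption \ref{ass:sparse}.
\end{lemma}

\begin{proof}
We construct a simulator that, up to total variation $o(1)$, turns noisy parity samples into $(Y_1,\dots,Y_n)$ and null samples into uniform symbols. Composing it with $\Gamma_n$ and a distinguisher would then violate the assumption. The simulator draws all $M_t,D_t,F_t$ and the padding bits uniformly. This determines the active times and the numbers $b_t$. Any $I_t,J_t,B_t$ not specified below is drawn uniformly. Performing all random choices to finite precision costs $o(1)$ in total variation.

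\emph{Dense case.} Let $\rho=1-2\eta$ and $A=1$. Let $N$ and $k$ be the least powers of two with $N\ge(\log n)^{1+\delta/2}$ and $k\ge N\log N$. For each active $t$, draw the $I$'s on its segment, and let $S\subset[N]$ be the set of indices they miss. Request samples $(a,y)$ until $a$ vanishes on $S$. Draw the $J$'s on the segment uniformly subject to $a_t=a$. Put $B_t=(-1)^yB_t'$, where $B_t'$ is an independent sign with mean $b_t$.

The map from the $J$'s to $a_t$ is linear and onto the vectors that vanish on $S$, so the $J$'s are uniform. The conditional mean of $B_t$ is $\rho b_t(-1)^{\langle a_t,s\rangle}$ for parity samples and zero for null samples. By Lemma \ref{lem:clock}, the output has the required law. The expected number of requests per segment is
\[
\E2^{|S|}=\sum_{S'\subset[N]}\Big(1-\frac{|S'|}N\Big)^{j_t}\le(1+e^{-k/N})^N\le e.
\]
We may therefore stop after $n^2$ requests. The composed circuit has size $\exp((\log n)^{1+o(1)})$, which is at most $2^{N^\gamma}$ for any fixed $\gamma>1/(1+\delta/2)$.

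\emph{Sparse case.} Take $\eta,\gamma,A$ from the assumption. Let $k$ be the least power of two with $k\ge256\log n$. Let $\kappa$ be the largest odd integer at most $\gamma k/16$, and $N$ the least power of two with $N\ge\kappa^A$. Put $m_0=\lceil50/\gamma\rceil+2$ and $\rho=(1-2\eta)^{m_0}$.

We first produce a sample of any prescribed weight $v\in[k/4,3k]$. Choose an integer $m\in[v/\kappa,v/\kappa+2)$ with $m\equiv v\pmod 2$. Then $3/\gamma\le m-1$ and $m\le m_0$. The integer $(m\kappa-v)/2$ lies in $[0,\kappa)$, so it is a sum of integers $i_2,\dots,i_m\in[0,\gamma\kappa/2]$. Take one sample. For $r=2,\dots,m$, request samples until the support of one meets that of the current sum in exactly $i_r$ points, and add this sample. The final sum $(a,y)$ has $|a|=v$, and by symmetry $a$ is uniform among such vectors. For parity samples,
\[
\E[(-1)^y\mid a]=(1-2\eta)^m(-1)^{\langle a,s\rangle}.
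\]
The current weight always lies in $[\kappa,3k]$. Exposing the $\kappa$ indices of a request one at a time, we see that it succeeds with probability at least
\[
N^{-i_r}\Big(1-\frac{3k\kappa}{N-\kappa}\Big)\ge\tfrac12N^{-\gamma\kappa/2}.
\]

Now draw provisional uniform $I$'s and $J$'s. With probability at least $1-ne^{-k^2}$, all active times have $k<j_t<3k$. Along such a segment, the weight of the partial sum defining $a_t$ has increments in $[-1,1]$ with conditional mean at least $1/2-3k/N\ge3/8$. By the Azuma--Hoeffding inequality, $|a_t|<k/4$ has probability at most $e^{-k/128}\le n^{-2}$. So with probability $1-o(1)$, all active times have $|a_t|\in[k/4,3k]$.

For each active $t$, produce $(a,y)$ of weight $|a_t|$ as above. Choose a uniform permutation of $[N]$ among those carrying $a_t$ to $a$, and apply it to the $I$'s of the segment. Since $a$ is uniform on the orbit of $a_t$, this permutation is uniform given the provisional values. So the new $I$'s and $J$'s have the same law as the old ones, and now $a_t=a$. Put $B_t=(-1)^yB_t'$, where $B_t'$ has mean $(1-2\eta)^{m_0-m}b_t$. By Lemma \ref{lem:clock}, the output again has the required law. The expected number of requests is at most $2m_0nN^{\gamma\kappa/2}=o(N^{\gamma\kappa})$. The composed circuit has size $k^{O(k)}=N^{O(\kappa)}$.
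\end{proof}

\subsubsection{Blocking and statistical error}

For a series $X_t=G(\dots,\e_t)$ with law $P$, let $\Theta(P)=\sum_{m\ge1}\E|X_m-X_m'|$, computed in the given representation. Thus $\Theta(P)\le\Theta$ on $\cP$, and $\Theta(P_g)\le L$ if $g$ has receptive field $L$.

\begin{lemma}\label{lem:block}
If $T=l_1+\dots+l_j$, then $T\,\W(P^T,P^{l_1}\otimes\dots\otimes P^{l_j})\le j\,\Theta(P)$. Consequently, for every $l$,
\[
\bar d(P,Q)\le\W(P^l,Q^l)+\big(\Theta(P)+\Theta(Q)\big)/l .
\]
\end{lemma}

\begin{proof}
In each block, recompute the observations with all innovations preceding the block replaced by a fresh independent copy. The blocks become independent and keep their laws. The expected total change in one block is at most $\Theta(P)$. For the second claim, take equal blocks, use the triangle inequality and a product coupling, and let $j\to\infty$.
\end{proof}

\begin{lemma}\label{lem:emp}
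Let $L_n=\lfloor\log n/(4p\log\log n)\rfloor$, and let $\hat\pi$ be the empirical law of $n'\ge n/4$ consecutive rolling windows of length $L_n$. Then $\E\W(\hat\pi,P^{L_n})\le C/\log n$ for all $P\in\cP$ and large $n$.
\end{lemma}

\begin{proof}
Put $m=\lceil n^{1/6}\rceil$ and $u=\lceil\log n\rceil$. Replace $X_t$ by $X_t^{(m)}$, rounded to $\{1/u,\dots,1\}^p$. By \eqref{eq:mdep}, this changes the expected distance by at most $2\theta_m+2/u$. A rounded window takes at most $u^{pL_n}\le n^{1/3}$ values, and windows starting at least $L_n+m$ apart are independent. A value of probability $x$ thus has an empirical frequency with variance at most $2(L_n+m)x/n'$. By Cauchy--Schwarz, the expected total variation error is $O(n^{-1/4})$. Finally, $\W\le\TV$.
\end{proof}

\subsubsection{Reduction to finitely many hidden states}

The next lemma is a second-moment form of Wyner's soft covering argument \cite{Wy}. Let $\xi_0,\dots,\xi_m$ be i.i.d., and let $f$ take values in a finite set $\mathcal A$. Let $\mu$ be the law of $(f(\xi_{i-1},\xi_i))_{i\in[m]}$. Draw $r$ independent copies of each $\xi_i$. Let $\tilde\mu$ be the random law of the same vector when each $\xi_i$ is chosen independently and uniformly from its $r$ copies.

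\begin{lemma}\label{lem:cover}
If $\epsilon\in(0,1]$ and $r\ge(m+1)|\mathcal A|^2\epsilon^{-2}$, then $\E\,\TV(\tilde\mu,\mu)\le\epsilon$.
\end{lemma}

\begin{proof}
We have $\E\tilde\mu=\mu$. Two independent choices of copies agree exactly on a given set $S\subset\{0,\dots,m\}$ with probability at most $r^{-|S|}$. Hence
\[
\E\tilde\mu(y)^2\le\sum_Sr^{-|S|}\,\E\big[\mu(y\mid\xi_S)^2\big].
\]
Let $T$ be the set of output coordinates that involve $\xi_S$, so $|T|\le2|S|$. The other coordinates are independent of $\xi_S$. Thus $\mu(y\mid\xi_S)\le\mu(y_{T^c})$, where the right side is a marginal probability. This gives $\E[\mu(y\mid\xi_S)^2]\le\mu(y_{T^c})\mu(y)$. Summing over the support of $\mu$,
\[
\E\sum_y\frac{(\tilde\mu(y)-\mu(y))^2}{\mu(y)}\le\sum_S\Big(\frac{|\mathcal A|^2}r\Big)^{|S|}-1\le e^{\epsilon^2}-1\le2\epsilon^2 .
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

If a generator $g$ has receptive field $L$ and values in a finite set $\mathcal Y$, the lemma applies to $P_g^{mL}$ with $\mathcal A=\mathcal Y^L$ and $\xi_i=(Z_{(i-1)L+1},\dots,Z_{iL})$.

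\subsection{Proof of Theorem \ref{thm:window}}

The upper bound follows from Lemma \ref{lem:block}. For the lower bound, apply Proposition \ref{prop:hard}(a), (b) and (d) with $N=A=\rho=1$ and $k$ the least power of two with $k\ge l$. This gives the bound $(2l)^{-1-2\delta}$, which suffices because $\delta$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:est}}

(i) We use a truncated form of the stationary bootstrap \cite{PR}. Let $L=L_n$, let $n'\in[n/4,n/2]$ be a power of two, and let $\hat\pi$ be the empirical law of the first $n'$ windows of length $L$. Let $\vartheta\in[L^{-1}\log L,\,2L^{-1}\log L]$ be a power of $1/2$. The noise $Z_t$ encodes a restart indicator with mean $\vartheta$ and an independent uniform index $K_t\in[n']$. If the last restart up to time $t$ was at $t-i$ with $i<L$, the generator outputs the observation $X_{K_{t-i}+i}$. Otherwise it outputs $0$. Storing the data to precision $1/n$ adds at most $1/n$ to the risk.

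Condition on the data and the restarts. The restarts cut $[T]$ into intervals whose outputs are independent. The initial interval has bounded expected length and is negligible as $T\to\infty$. On any other interval, of length $j$, the output can be coupled with $P^j$ at total cost at most $L\W(\hat\pi,P^L)+(j-L)_+$. Apply Lemma \ref{lem:block}, average over the restarts and let $T\to\infty$. We obtain
\[
\bar d(\hat P,P)\le\vartheta\big(L\W(\hat\pi,P^L)+\Theta\big)+(1-\vartheta)^L.
\]
Lemma \ref{lem:emp} now gives (i).

\medskip
(ii) Take $\delta\in(0,1)$ and the parameters of Lemma \ref{lem:pseudo}. Since $\delta$ is arbitrary and $k\le(\log n)^{1+\delta}$, it suffices to rule out $\mathcal R_n(\hat P)\le k^{-1-3\delta}$ for infinitely many $n$. Assuming this bound, we build a distinguisher that measures the entropy of the fitted law.

Run the estimator on a sample from $P$, where $P$ is $P_*$ or some $P_s$. By Markov's inequality, $\bar d(\hat P,P)\le k^{-1-2\delta}$ with probability $1-o(1)$. For $l\ge k/c_0$, let $\mu$ be the image of $\hat P^l$ under rounding each observation to the nearest point of $\cX$. A rounded value can differ from a point of $\cX$ only if the unrounded value is at least $k^{-\delta}/2$ away from that point. So \eqref{eq:fano} applies to $\mu$ and $P^l$. By Proposition \ref{prop:hard}(c), with probability $1-o(1)$,
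\[
\log|\cX|-\frac{H(\mu)}l\quad
\begin{cases}=o(1/k)&\text{if }P=P_*,\\ \ge(c_0-o(1))/k&\text{if }P=P_s.\end{cases}
\]
To contradict Lemma \ref{lem:pseudo}, it remains to approximate $H(\mu)/l$ within $o(1/k)$, with probability $1-o(1)$, by a circuit of size $\mathsf S$. In both cases we construct a random law $\tilde\mu$ with $\E\,\TV(\tilde\mu,\mu)\le k^{-3}$. With probability at least $1-1/k$ we then have $\TV(\tilde\mu,\mu)\le k^{-2}$. By \eqref{eq:fano}, it is enough to approximate $H(\tilde\mu)/l$.

Under Assumption \ref{ass:sparse}, take $l=\lceil k/c_0\rceil$. Let $\tilde\mu$ be the empirical law of $k^{l+6}$ independent draws from $\mu$. Since $\mu$ has at most $k^l$ atoms, $\E\,\TV(\tilde\mu,\mu)\le k^{-3}$. We compute $H(\tilde\mu)$ directly. The total size is $n^{O(1)}k^{O(k)}=k^{O(k)}$.

Under Assumption \ref{ass:dense}, let $L\le(\log n)^{1+o(1)}$ be the receptive field. Take $m=k^2$ and $l=mL$. Apply Lemma \ref{lem:cover} to the rounded generator with $r=2k^8|\cX|^{2L}$ and $\epsilon=k^{-3}$. Evaluating the generator on all pairs of consecutive copies gives zero-one matrices $T_i(\cdot)$ of order $r$ such that
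\[
\tilde\mu(y_1,\dots,y_m)=r^{-m-1}\,\mathbf 1^\top T_1(y_1)\cdots T_m(y_m)\mathbf 1 .
\]
We can therefore sample from $\tilde\mu$ and evaluate it. For $y\sim\tilde\mu$, the variable $-l^{-1}\log\tilde\mu(y)$ has mean $H(\tilde\mu)/l$. It lies between $0$ and $l^{-1}(m+1)\log r=O(\log k)$. By Chebyshev's inequality, the average of $k^4$ draws has error $o(1/k)$ with probability $1-o(1)$. The total size is $n^{O(1)}k^{O(L)}=\exp((\log n)^{1+o(1)})$.

\medskip
(iii) Let $u\ge2$ be an integer. Choose $L\le C\log u$ with $\theta_L\le1/u$, and put $l=uL$. Let $\mathcal G_0$ be the set of all generators with receptive field $L$ and values in $\{1/u,\dots,1\}^p$. We may assume that the innovations are uniform on $[0,1]$. Condition $X_t^{(L)}$ on sufficiently many binary digits of its $L$ innovations, and round the result. By \eqref{eq:mdep} and martingale convergence, every $P\in\cP$ is within $3/u$ in $\bar d$ of some $P_g$ with $g\in\mathcal G_0$.

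Apply Lemma \ref{lem:cover} with $m=u$, $|\mathcal A|=u^{pL}$ and $r=(u+1)u^2|\mathcal A|^2$. Each $P_g^l$ with $g\in\mathcal G_0$ is within $1/u$ in total variation of a law specified by $u$ tables $[r]^2\to\mathcal A$. Keep one generator for each system of tables that occurs. The resulting class $\mathcal G$ satisfies
\[
\log|\mathcal G|\le ur^2\log|\mathcal A|\le e^{C\log^2u},\qquad \sup_{P\in\cP}\min_{g\in\mathcal G}\W(P^l,P_g^l)\le5/u.
\]

Following the minimum distance method of \cite{Ya,BMR}, let $\mathcal D$ contain one optimal Kantorovich potential for $\W(P_g^l,P_{g'}^l)$ for each pair $g,g'\in\mathcal G$. These potentials are $1$-Lipschitz for the averaged cost and can be taken with values in $[0,1]$. Put $\mathcal E=\max_{d\in\mathcal D}|\E_{\hat\pi^l}[d]-\E_{P^l}[d]|$, and let $g^*\in\mathcal G$ be closest to $P^l$. The GAN loss of $g^*$, and hence that of $\hat g$, is at most $5/u+\mathcal E$. Using the potential of the pair $(\hat g,g^*)$, we get $\W(P_{\hat g}^l,P^l)\le15/u+2\mathcal E$. By Lemma \ref{lem:block},
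\[
\bar d(P_{\hat g},P)\le C/u+2\mathcal E .
\]

Replacing $X_t$ by $X_t^{(L)}$ changes $\E\mathcal E$ by at most $2/u$. After this replacement, windows whose starting points are congruent modulo $2l$ are independent. Hoeffding's maximal inequality in each residue class gives
\[
\E\mathcal E\le2/u+C\sqrt{l\log(2|\mathcal D|)/n}.
\]
Take $u=\lceil e^{c\sqrt{\log n}}\rceil$, with $c$ so small that $l\log(2|\mathcal D|)\le\sqrt n$. This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:sq}}

We use the pairwise correlation method of \cite{FGRVX}. Let $k$ be the least power of two with $k\ge10A\log n$. Put $l=\max(k,\lceil(\log n)^A\rceil)$, and let $N$ be the least power of two with $N\ge16l$. Then $N\le k^{A+1}$ for large $n$. Apply Proposition \ref{prop:hard} with $\rho=1$ and with $A+1$ in place of $A$.

Take inner products under the uniform law of $(Y_1,\dots,Y_l)$. In the product of two densities \eqref{eq:density}, average first over the signs and then over the $I$'s and $J$'s of the disjoint segments. This gives
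\[
\langle f_s,f_{s'}\rangle=\E\prod_{t\text{ active}}\Big(1+\rho^2b_t^2\Big(1-\frac{|s+s'|}N\Big)^{j_t}\Big)\le\big(1+e^{-k|s+s'|/N}\big)^l.
\]
So $\langle f_s-1,f_{s'}-1\rangle$ is always at most $2^l$, and it is at most $2le^{-k/4}$ when $|s+s'|\ge N/4$. By Hoeffding's inequality, for each $s$ at most $2^Ne^{-N/8}$ secrets $s'$ have $|s+s'|<N/4$.

Fix a query $\phi$, regarded as a function of $l$ observations. Averaging over $\Gamma_l$ gives a function $\psi$, independent of $s$, with $|\psi|\le1$ and $\E_{P_s^l}[\phi]-\E_{P_*^l}[\phi]=\langle\psi,f_s-1\rangle$. Let $S$ be the set of secrets for which this difference exceeds $e^{-k/10}$. If $S$ is nonempty, then by Cauchy--Schwarz,
\[
e^{-k/5}\le\Big\|\frac1{|S|}\sum_{s\in S}(f_s-1)\Big\|^2\le2le^{-k/4}+\frac{2^l\,2^Ne^{-N/8}}{|S|}.
\]
For large $k$ this gives $|S|/2^N\le2^{l+1}e^{k/5-2l}\le e^{-k}/2$. The same bound holds for $-\phi$. Since $e^{-k/10}\le n^{-A}$, the number $\E_{P_*^l}[\phi]$ is a valid answer under $P_s$ for all but a fraction $e^{-k}$ of the secrets.

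Answer with $\E_{P_*^l}[\phi]$ whenever this is valid, and with the true mean otherwise. For each value of the procedure's random seed, the runs under $P_s$ and $P_*$ coincide for all but a fraction $n^Ae^{-k}\le1/2$ of the secrets. Hence, for some $s$, they coincide with probability at least $1/2$. By the triangle inequality, the risks at $P_s$ and $P_*$ sum to at least $\bar d(P_s,P_*)/2\ge k^{-1-2\delta}/2$. As $\delta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:cp}}

For (i), let $\hat Q_j$ be the empirical law of the windows of length $L=L_K$ in block $j$, and let $\varrho=\W$. Each distance in \eqref{eq:cp} is the value of an assignment problem, so it is computable in polynomial time. Call a block \emph{pure} if it lies on one side of the change. For a pure block $j$, let $e_j$ be the $\varrho$-distance from $\hat Q_j$ to its target, $P^L$ or $Q^L$. Blocks $1$ and $b$ are pure. If a pure block $j$ is misclassified in \eqref{eq:cp}, the triangle inequality and Lemma \ref{lem:block} give
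\[
\Delta\le2e_j+e_1+e_b+2\Theta/L .
\]
By Lemma \ref{lem:emp} and Markov's inequality, this has probability at most $C\log\log n/(\Delta\log n)$. Now $|\hat\tau-\tau|$ is at most $2K$ plus $K$ times the number of misclassified pure blocks. Since $\Delta\le1$, (i) follows.

For (iii), let $\hat Q_j$ be the law of the GAN fitted to block $j$, and let $\varrho=\bar d$. The same argument applies without the term $2\Theta/L$, with Theorem \ref{thm:est}(iii) in place of Lemma \ref{lem:emp}.

For (ii), take the parameters of Lemma \ref{lem:pseudo}. Let $P=P_*$ and $Q=P_s$ with $s$ uniform, let the two parts be independent, and let $\tau\in\{\lceil n/4\rceil,\lfloor3n/4\rfloor\}$. Such data are obtained from a sample of $P_s^n$ by overwriting its first $\tau$ entries with uniform ones. By the lemma, for both values of $\tau$, the probability of $\{\hat\tau\le n/2\}$ is within $o(1)$ of its value under $P_*^n$. So for one value of $\tau$ and some $s$, we have $|\hat\tau-\tau|\ge n/4-1$ with probability at least $1/2-o(1)$. By Proposition \ref{prop:hard}(d), $\Delta\ge(\log n)^{-(1+\delta)(1+2\delta)}$. As $\delta$ is arbitrary, (ii) follows. \qed

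\begin{thebibliography}{99}
\bibitem{Al} M. Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem{BMR} Y. Bai, T. Ma and A. Risteski. Approximability of discriminators implies diversity in GANs. \emph{ICLR}, 2019.
\bibitem{BKW} A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM} 50, 2003.
\bibitem{CLLM} S. Chen, J. Li, Y. Li and R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. \emph{ICLR}, 2022.
\bibitem{CT} I. Csisz\'ar and Z. Talata. On rate of convergence of statistical estimation of stationary ergodic processes. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{DS} C. M. Dahl and E. N. S{\o}rensen. Time series (re)sampling using generative adversarial networks. \emph{Neural Networks} 156, 2022.
\bibitem{Fe} U. Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
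\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64, 2017.
\bibitem{GNS} R. M. Gray, D. L. Neuhoff and P. C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.} 3, 1975.
\bibitem{HJW} Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
\bibitem{Ke} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 1998.
\bibitem{KMRRSS} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.
\bibitem{Ki} J. Kilian. Founding cryptography on oblivious transfer. \emph{STOC}, 1988.
\bibitem{Lu} J. Lu, Y. Mo, Z. Xiao, L. Xu and Q. Yao. Distribution estimation and change-point estimation for time series via DNN-based GANs. arXiv:2211.14577, 2022.
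\bibitem{Lb} M. Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{MR} E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{STOC}, 2005.
\bibitem{OMN} K. O'Connor, K. McGoff and A. B. Nobel. Estimation of stationary optimal transport plans. arXiv:2107.11858, 2021.
\bibitem{OW} D. S. Ornstein and B. Weiss. How sampling reveals a process. \emph{Ann. Probab.} 18, 1990.
\bibitem{PR} D. N. Politis and J. P. Romano. The stationary bootstrap. \emph{J. Amer. Statist. Assoc.} 89, 1994.
\bibitem{RRS} P. Raghavendra, S. Rao and T. Schramm. Strongly refuting random CSPs below the spectral threshold. \emph{STOC}, 2017.
\bibitem{SKLV} V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. \emph{STOC}, 2018. arXiv:1612.02526.
\bibitem{WS} M. Wieck-Sosa and C. R. Shalizi. Generative sequence modeling for infinite memory processes via predictive states. arXiv:2609.38524, 2026.
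\bibitem{Wu} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 2005.
\bibitem{Wy} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{Ya} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 1985.
\end{thebibliography}

\end{document}
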